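# Sharp Rates for Learning Pairwise Predictors without a Hypothesis Class

Claude

*Autonomous unpublished manuscript*

## Abstract

Metric learning and preference learning produce predictors whose input is a pair of examples, and such predictors are often judged by a loss on triples. Standard generalization analyses rely on stability or on a capacity condition. We determine the rate that remains when both are removed.

We consider predictors with $q$ possible values and a known bounded loss on $r$-tuples, which can be evaluated on new examples. For fixed $q$ and $r$, we construct a randomized, computationally unrestricted learner whose expected excess risk over *all* measurable predictors is $O(n^{-1/4})$. When $q$ exceeds an absolute constant, this rate is optimal in the worst case up to a polylogarithmic factor, already for $r=3$. The same holds for estimating the optimal risk. Thus the $n^{-1/2}$ sampling rate recently proved for labelings of single examples fails for pairs.

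For predictors on $k$-tuples we prove the upper bound $O(n^{-1/2^{k+1}})$ and, for $q$ large in terms of $k$, the lower bound $\widetilde\Omega(n^{-1/2^k})$. As a consequence, nondeterministic testers for hypergraphs of fixed uniformity can be simulated with polynomial loss in sample size.

## 1 Introduction

Many learning tasks ask for a function of two examples. A metric assigns a distance to each pair, and a preference function decides which of two items comes first. The quality of such a function is usually visible only on larger tuples. A metric should agree with triplet comparisons and satisfy the triangle inequality. A preference function should have few cycles.

Lei, Ledent and Kloft [1] improved the excess risk bounds obtained by stability in convex pairwise learning from $O(n^{-1/4})$ to $O(n^{-1/2}\log n)$. Their bounds do not depend on the complexity of the hypothesis space, and they name non-convex problems as an open direction. This leads to a basic question: what can be guaranteed with no convexity and no hypothesis space at all?

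If the loss depends on a response that is hidden at test time, the no-free-lunch theorem rules out any rate. We therefore study the setting where the loss can be evaluated on any tuple of examples, for instance through a comparison oracle, and only the distribution is unknown. The problem is still nontrivial, because the best label for one pair depends on the labels of the other pairs and on their probabilities. Uniform convergence fails completely, since empirical risk minimization fits $\binom n2$ free labels to $n$ examples.

Our main result is that the rate is $n^{-1/4}$.

- For every fixed finite label set and every bounded loss on tuples of fixed length, any labeling of the training pairs can be converted into a predictor. The conversion uses $O(n)$ further examples, and the expected risk exceeds the expected training error by $O(n^{-1/4})$.
- For a label set of sufficiently large constant size, there are triplet losses on which no learner improves this rate by more than a polylogarithmic factor. The same is true of every estimator of the optimal risk.
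- For predictors on $k$-tuples with a sufficiently large constant label set, the worst-case sample complexity lies between $\epsilon^{-2^k}$ and $\epsilon^{-2^{k+1}}$, up to logarithmic factors. We do not determine the exact exponent for $k\ge3$.

**Structure.** Sections 2 and 3 cover earlier work and the setting. Section 4 states the theorems, Section 5 applies them, and Section 6 concludes. The proofs are in Appendices A–C.

## 2 Related Work

We group the earlier work by method.

*Capacity and stability.* Bounds for $U$-processes give rates for ranking under capacity assumptions [2]. Algorithmic stability gives dimension-independent rates for regularized convex problems and for stochastic gradient descent [1, 3]. These results allow hidden responses but restrict the model, so they are complementary to ours.

*Sampling dense constraint satisfaction problems.* When labels are attached to single examples, comparing the empirical and population optima is the sampling problem initiated in [4]. The best known rate was $n^{-1/4}$ for many years [5, 6, 7]. It was recently improved to the optimal $n^{-1/2}$ for Max-Cut [8, 9] and for constraints of fixed order over fixed alphabets [10]. We reprove this rate as the base of an induction and claim no novelty for it. Our interpolation between sample and population adapts the fictitious-cut argument of Mathieu and Schudy [7].

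*Regularity and nondeterministic testing.* Optimization over labelings of pairs appears in nondeterministic property testing. Lovász and Vesztergombi [11] proved a qualitative sampling theorem. Gishboliner and Shapira [12] obtained tower-type bounds, and Karpinski and Markó [13] obtained iterated-exponential bounds for graphs and hypergraphs. The closest recent work is that of Carenini and Seth [14]. They show that testing implies distance estimation for graphs with polynomial loss, through a reduction to a dense constraint satisfaction problem. We are not aware of an earlier sharp exponent for labelings of pairs, or of a lower bound beyond $n^{-1/2}$. Our proof of Theorem 4 is in the spirit of weak regularity by boosting [15, 16].

*Proofs of proximity.* Our lower bound uses short probabilistically checkable proofs of proximity [17, 18]. Attaching such proofs to a code in order to read one message bit is an idea from relaxed local decoding [19]. We combine it with the random-sign estimator of a squared norm [20].

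## 3 Background

### 3.1 Predictors and risks

Let $\rho$ be a probability measure on a standard Borel space $\mathcal Z$. Write $[r]_k$ for the family of subsets of $[r]=\{1,\dots,r\}$ with at most $k$ elements, including $\emptyset$. A loss of *arity* $k$ and *order* $r\ge k+1$ is a Borel map
$$\ell:\mathcal Z^r\times[q]^{[r]_k}\to[0,1].$$
We assume that $\ell$ is invariant when a permutation of $[r]$ acts on both arguments. Averaging over permutations achieves this without changing any risk below.

A *seeded point* is a pair $x=(z,u)$, where $u$ is an independent uniform variable on $[0,1]$. A *predictor* $h$ is a symmetric Borel map that assigns a label in $[q]$ to every tuple of at most $k$ seeded points. The seeds supply randomization, and one seed can be split into countably many independent ones. The risk and the optimal risk are
$$R(h)=\mathbb E\,\ell\big(z_1,\dots,z_r;(h(x_e))_{e\in[r]_k}\big),\qquad R^*=\inf_hR(h),$$
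where the $z_i$ are independent with law $\rho$ and $x_e=(x_i)_{i\in e}$. A learner knows $\ell$, receives an independent sample $S=(z_1,\dots,z_n)$ from $\rho$, and outputs a predictor.

### 3.2 The empirical optimum

A *sample labeling* is a map $\sigma:[n]_k\to[q]$. Its training error $R_S(\sigma)$ is the average loss over the $r$-subsets of $[n]$. Put $R_S^*=\min_\sigma R_S(\sigma)$.

Restricting a predictor to the sample shows that $\mathbb ER_S^*\le R^*$. Replacing one example changes $R_S^*$ by at most $r/n$. The Efron–Stein and McDiarmid inequalities therefore give
$$\operatorname{Var}(R_S^*)\le \frac{r^2}{n},\qquad \Pr\Big\{|R_S^*-\mathbb ER_S^*|>r\sqrt{\tfrac{\log(2/\delta)}{2n}}\Big\}\le\delta. \tag{3.1}$$

## 4 Main Results

### 4.1 Upper bounds for pairwise predictors

The first theorem is proved in Appendix A.

**Theorem 1.** *Let $k=2$, $r\ge3$, $q\ge2$ and $n\ge r$. There is a constant $C=C(r,q)$ such that the following hold for every loss and every $\rho$.*

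*(a) Any rule $\sigma=\sigma(S)$ for labeling the sample can be converted, using at most $Cn$ further examples, into a predictor $h$ with*
$$\mathbb ER(h)\le\mathbb ER_S(\sigma)+Cn^{-1/4}.$$

*(b) There is a learner $A$, using $n$ examples in total, with $\mathbb ER(A(S))-R^*\le Cn^{-1/4}$.*

*(c) With probability at least $1-\delta$,*
$$|R_S^*-R^*|\le Cn^{-1/4}+r\sqrt{\log(2/\delta)/(2n)}.$$

**Remark 1.** Part (a) needs no stability and applies to any heuristic for the empirical problem. The proof replaces the sample by fresh points, a small fraction at a time. Each fresh point chooses its labels towards the existing points, which is a problem of arity one. Its optimal value is determined to accuracy $\gamma$ by $O(\gamma^{-2})$ existing points, and hence by $O(\gamma^{-4})$ pair labels. This is the source of the exponent.

### 4.2 Lower bounds

Appendix B shows that this count cannot be improved.

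**Theorem 2.** *For every $k\ge2$ there are positive constants $q_k,c_k,C_k$ with the following property. Let $r\ge k+1$, $q\ge q_k$, $n\ge r$, and*
$$\Delta_n=c_k\,n^{-1/2^k}(\log n)^{-C_k}.$$
*Then there are a loss of arity $k$ and order $r$ and a finite family $\mathcal D$ of distributions such that:*

*(a) every learner $A$ satisfies $\mathbb ER(A(S))-R^*\ge\Delta_n$ for some $\rho\in\mathcal D$;*

*(b) every estimator $V$ satisfies $\mathbb E|V(S)-R^*|\ge\Delta_n$ for some $\rho\in\mathcal D$;*

*(c) $R^*-\mathbb ER_S^*\ge\Delta_n$ for some $\rho\in\mathcal D$.*

**Corollary 3.** *Fix $k=2$, $r\ge3$ and $q\ge q_2$. In the worst case over losses, the minimax excess risk, the minimax error in estimating $R^*$, and the largest value of $R^*-\mathbb ER_S^*$ are all of order $n^{-1/4}$, up to a polylogarithmic factor.*

**Remark 2.** In the convex setting of [1], the rate $n^{-1/4}$ was an artifact of the analysis. The same was true for labelings of single examples [8, 9, 10]. For unrestricted labelings of pairs it is the true rate. The hard loss for $k=2$ reads only the labels of pairs.

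### 4.3 Predictors of higher arity

Appendix C gives a polynomial rate for every arity, with polynomial dependence on $r$.

**Theorem 4.** *Let $k\ge2$, $r\ge k+1$, $q\ge2$ and $n\ge r$. There is a learner $A$ such that, for every loss and every $\rho$,*
$$\mathbb ER_S^*\le R^*\le\mathbb ER(A(S))\le\mathbb ER_S^*+C_k'\,r^{3k/2}\sqrt{\log q}\;n^{-1/2^{k+1}},$$
*where $C_k'$ depends only on $k$.*

**Remark 3.** Theorems 2 and 4 determine the exponent within a factor of two for every $k$. The sample complexity is polynomial in $1/\epsilon$, and for large constant alphabets its degree must grow exponentially with $k$.

## 5 Applications

### 5.1 Ranking

Suppose that $\rho$ has no atoms and that an oracle returns the cost $P(z,z')\in[0,1]$ of placing $z$ before $z'$. Relative to a fixed Borel order on $\mathcal Z$, a preference function is a binary labeling of pairs. Let the loss on a triple be any convex combination of its average ordering cost and the indicator that the triple is cyclic. Theorem 1 with $q=2$ and $r=3$ gives expected excess risk $O(n^{-1/4})$ over all preference functions, with an absolute constant.

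### 5.2 Metric learning

Suppose that $h$ takes one of $q$ distance values and that an oracle answers triplet comparisons. Let the loss penalize violated comparisons and violated triangle inequalities in any bounded way. Theorem 1 gives the rate $O(n^{-1/4})$ with no embedding dimension, margin or convex surrogate. Theorem 2 is a worst-case statement, and we do not claim that the particular losses in these two subsections attain it.

### 5.3 Nondeterministic testing

Let $\mathcal P'$ be a property of $k$-uniform hypergraphs whose $k$-sets carry an additional color in $[q]$. Let $\mathcal P$ consist of the hypergraphs that have a coloring in $\mathcal P'$. Distance is the fraction of $k$-sets that must be changed, and testers err with probability at most $1/3$.

**Corollary 5.** *Let $k,q\ge2$. If $\mathcal P'$ has an $\epsilon$-tester that inspects the structure induced on $r\ge k+1$ uniformly random distinct vertices, then $\mathcal P$ has an $\epsilon$-tester that inspects $O_k\big((r^{3k}\log q)^{2^k}\big)$ vertices.*

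*Proof.* If the input has fewer than $10r^2$ vertices, inspect all of them. Otherwise let $\rho$ be uniform on the vertices. Let the loss be the rejection probability of the given tester, and let it be zero on tuples with a repeated vertex.

If the input lies in $\mathcal P$, then $R^*\le1/3$. If it is $\epsilon$-far from $\mathcal P$, then each of its colorings is $\epsilon$-far from $\mathcal P'$. Drawing one seed per vertex turns any predictor into a random coloring, so $R^*\ge\frac23\cdot\frac9{10}$. By Theorem 4 and (3.1), $R_S^*$ separates the two cases at the stated sample size. □

## 6 Conclusion

For known bounded losses on tuples of fixed length, arbitrary pairwise predictors with a fixed finite label set can be learned at the rate $n^{-1/4}$. For sufficiently large label sets this is optimal in the worst case, up to logarithmic factors. Three questions remain open: whether the lower bound holds for binary labels, whether its logarithmic factor can be removed, and whether $n^{-1/2^k}$ is the exact rate for $k\ge3$.

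# Supplementary Material

## A Proof of Theorem 1

In this appendix, $C$ denotes constants that depend only on $r$ and $q$. For a finite set $\mathcal F\subset[0,1]^n$ and independent uniform signs $\varepsilon_i$, put $\operatorname{Rad}(\mathcal F)=\mathbb E\max_{f\in\mathcal F}\frac1n\sum_i\varepsilon_if_i$. We use two standard inequalities.

**Lemma A.1.** *(i) (Dudley's bound, in the form given in [21].) Let $N(\gamma)$ be the largest size of a subset of $\mathcal F$ whose pairwise distances exceed $\gamma$ in the norm $\|f\|_n=(\frac1n\sum_if_i^2)^{1/2}$. For $\alpha\in(0,1]$,*
$$\operatorname{Rad}(\mathcal F)\le4\alpha+\frac{12}{\sqrt n}\int_\alpha^1\sqrt{\log N(\gamma)}\,d\gamma .$$

*(ii) (Vector contraction [22].) For any finite family of arrays $c\in\mathbb R^{n\times q}$,*
$$\mathbb E\max_c\sum_i\varepsilon_i\min_ac_{ia}\le\sqrt2\;\mathbb E\max_c\sum_{i,a}\varepsilon_{ia}c_{ia}.$$

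In arity zero a predictor is a single label. Empirical risk minimization on $m$ examples then has expected excess risk at most $Cm^{-1/2}$, since it compares $q$ averages of variance at most $r^2/m$. The next lemma raises the arity by one. All the learners it produces consist of finite minimizations with lexicographic tie-breaking, so they are jointly Borel in any parameter of the loss.

**Lemma A.2.** *Let $k\in\{1,2\}$. Suppose that a learner for arity $k-1$ and order $r-1$ uses $m$ examples and has expected excess risk at most $\eta$ on every problem. Then, for every $T\ge1$, any rule $\sigma(S)$ can be converted, using $Tm$ further examples, into a predictor $h$ with*
$$\mathbb ER(h)\le\mathbb ER_S(\sigma)+C\big(n^{-1/2^k}+\eta+1/T\big). \tag{A.1}$$

*Proof.* **Step 1: construction.** Let $W$ be the disjoint union of $[n]$ and $\mathcal Z\times[T]$. We evaluate the loss on $W$ by reading $i$ as $z_i$ and $(z,t)$ as $z$. Let $\mu$ be uniform on $[n]$, let $\nu_t$ be the copy of $\rho$ on the layer $\mathcal Z\times\{t\}$, and put
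$$\lambda_t=\Big(1-\frac tT\Big)\mu+\frac1T\sum_{s\le t}\nu_s .$$
These measures do not depend on $S$. Let $h_0$ agree with $\sigma$ on tuples of distinct indices and equal $1$ elsewhere.

Given $h_{t-1}$ and $z\in\mathcal Z$, define the *link problem* of $z$ as follows. Its examples are seeded points drawn from $\lambda_{t-1}$. Its arity is $k-1$ and its order is $r-1$. The loss of a labeling $\tau$ on a tuple $X$ is the value of $\ell$ on $(z,X)$ when each set $\{z\}\cup e$ has label $\tau(e)$ and each subset of $X$ has its label under $h_{t-1}$. Let $f_t(z)$ be the optimal risk of this problem.

Draw $m$ new seeded points from $\lambda_{t-1}$, which takes at most $m$ new examples from $\rho$. For every $z$, run the given learner on the link problem of $z$ with these points. Let $\tau_z$ be its output, which uses a new component of the seeds, and let $g_t(z)$ be its risk. Then
$$\mathbb E[g_t(z)\mid S,\text{ earlier rounds}]\le f_t(z)+\eta. \tag{A.2}$$
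Obtain $h_t$ from $h_{t-1}$ by giving the label $\tau_z(e)$ to $\{(z,t)\}\cup e$ whenever $e$ consists of indices and points of earlier layers.

The measure $\lambda_T$ has no mass on $[n]$. By using part of the seed to choose a layer, we may therefore regard $h_T$ as a predictor $h$ on $\mathcal Z$.

**Step 2: telescoping.** Let $R_t$ be the risk of $h_t$ under $\lambda_t$. Then $R_T=R(h)$. Also $R_0\le R_S(\sigma)+r^2/n$, where the last term accounts for repeated indices.

Expand the $r$-th tensor power of $\lambda_t=\lambda_{t-1}+(\nu_t-\mu)/T$.

- The term of degree zero is $R_{t-1}$.
- The terms of degree at least two total at most $3^r/T^2$.
- The terms of degree one in $\nu_t$ give $\frac rT\int g_t\,d\rho$.
- For a seeded index $x=(i,u)$, the map $e\mapsto h_{t-1}(\{x\}\cup e)$ is a predictor for the link problem of $z_i$. Hence the terms of degree one in $-\mu$ give at most $-\frac rT\cdot\frac1n\sum_if_t(z_i)$.

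Summing over $t$ and using (A.2), we obtain
$$\mathbb ER(h)\le\mathbb ER_S(\sigma)+\frac{r^2}n+\frac{3^r}T+r\eta+r\max_t\mathbb E\Big[\int f_t\,d\rho-\frac1n\sum_if_t(z_i)\Big]. \tag{A.3}$$

**Step 3: symmetrization.** Fix $t$ and all the auxiliary randomness, which is independent of $S$. Let $S'=(z_1',\dots,z_n')$ be an independent copy of $S$. For $\varepsilon\in\{\pm1\}^n$, let $f^\varepsilon$ be the function $f_t$ produced when the $i$-th training example is $z_i$ if $\varepsilon_i=1$ and $z_i'$ otherwise. By exchangeability, the last expectation in (A.3) equals
$$\mathbb E\,\frac1n\sum_i\varepsilon_i\big(f^\varepsilon(z_i')-f^\varepsilon(z_i)\big).$$
Fix $S$ and $S'$. It suffices to show that the finite family $\mathcal F=\{f^\varepsilon\}$, evaluated at any $n$ fixed points $y_1,\dots,y_n$, satisfies $\operatorname{Rad}(\mathcal F)\le Cn^{-1/2^k}$.

For a tuple $X$ of seeded points of $W$, define its *pattern* under $\varepsilon$. It consists of the labels that the corresponding $h_{t-1}$ gives to the subsets of $X$, together with the signs $\varepsilon_i$ of the indices that occur in $X$. The link losses on $X$ depend on $\varepsilon$ only through this pattern.

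**Step 4: the case $k=1$.** A tuple of length $r-1$ has at most $(2q)^r$ patterns $P$. We can write
$$f^\varepsilon(y_i)=\min_{a\in[q]}\mathbb E_X\,\psi_{ia}\big(X,P^\varepsilon(X)\big),$$
where the functions $\psi_{ia}$ take values in $[0,1]$ and do not depend on $\varepsilon$. Apply Lemma A.1(ii) with new signs $\varepsilon'_{ia}$, and move the maximum inside $\mathbb E_X$. The maximal inequality for sub-Gaussian variables gives
$$n\operatorname{Rad}(\mathcal F)\le\sqrt2\;\mathbb E_X\mathbb E\max_P\sum_{i,a}\varepsilon'_{ia}\psi_{ia}(X,P)\le2\sqrt{nqr\log(2q)}.$$
This proves (A.1) for $k=1$.

Now take $\sigma$ to be an empirical minimizer, use the learner for arity zero, and let $m,T\to\infty$. Together with (3.1), this shows that every problem of arity one satisfies
$$\mathbb E(R_S^*-R^*)^2\le C/n. \tag{A.4}$$

**Step 5: the case $k=2$.** The link problems now have arity one. By (A.4), $f_t$ is a limit of expected empirical optima, so it is measurable.

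Draw a tuple $X$ of $s$ seeded points from $\lambda_{t-1}$. Let $\hat f^\varepsilon(y)$ be the empirical optimum on $X$ of the link problem of $y$. By (A.4), $\mathbb E_X\|\hat f^\varepsilon-f^\varepsilon\|_n^2\le C/s$ for every $\varepsilon$. Given $\gamma\in(0,1]$, choose $s=O(\gamma^{-2})$ so that, for every $\varepsilon$,
$$\Pr\nolimits_X\big\{\|\hat f^\varepsilon-f^\varepsilon\|_n\le\gamma/2\big\}\ge\tfrac12 .$$

Consider $N$ members of $\mathcal F$ with pairwise distances above $\gamma$. For some $X$, the displayed event holds for at least $N/2$ of them. Their vectors $\hat f^\varepsilon$ are distinct, so they induce distinct patterns on $X$. Since only sets of size at most two are labeled, $X$ has at most $(2q)^{2s^2}$ patterns. Hence $\log N(\gamma)\le C\gamma^{-4}$.

Lemma A.1(i) now gives $\operatorname{Rad}(\mathcal F)\le4\alpha+C/(\alpha\sqrt n)$. Taking $\alpha=n^{-1/4}$ proves (A.1) for $k=2$. □

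*Proof of Theorem 1.* Let $\epsilon\in(0,1)$. Apply Lemma A.2 with $k=1$, with $n$ and $m$ of order $\epsilon^{-2}$, and with $T=\lceil1/\epsilon\rceil$. Since $\mathbb ER_S^*\le R^*$, this gives a learner for arity one with excess risk $O(\epsilon)$ from $O(\epsilon^{-3})$ examples.

Use this learner in Lemma A.2 with $k=2$, $\epsilon=n^{-1/4}$ and $T=\lceil1/\epsilon\rceil$. It needs $O(\epsilon^{-4})=O(n)$ further examples, which proves (a).

For (b), apply (a) to an empirical minimizer on a suitable constant fraction of the sample. Bounded values of $n$ are absorbed in $C$.

Finally, (a) applied to an empirical minimizer gives $0\le R^*-\mathbb ER_S^*\le Cn^{-1/4}$. Part (c) then follows from (3.1). □

## B Proof of Theorem 2

We build the loss from averages over disjoint probability spaces, which we call *parts*. A *$j$-functional* is a function of a predictor of arity $j$ that has the form
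$$F(h)=\sum_P\mathbb E\,\psi_P .$$
Here $P$ ranges over the sets of at most $j+1$ parts, and one independent seeded point is drawn from each part in $P$. The integrand $\psi_P$ depends on these points, without their seeds, and on the labels of their subsets of size at most $j$. The *height* of $F$ is $\max_P\sup|\psi_P|$.

Throughout, $K$ is a sufficiently large integer and $\Lambda\ge1$ is a constant chosen at the end. The norm $\|\cdot\|$ is the $L^2$ norm over seeded points.

The first lemma forces points that share one of $K$ addresses to agree. A direct comparison of two points would need height of order $K$. We need only $\sqrt K$.

**Lemma B.1.** *Let $\omega$ range over the product of $j\ge0$ parts $Y_1,\dots,Y_j$, let $v$ range over another part, and let $s$ be uniform on $[J]$. Let $B(v,s)\in[K]$ be fixed addresses with $p_b=\Pr\{B(v,s)=b\}\ge1/(JK)$ for all $b$. Suppose that the label of $\{v\}\cup\omega$ contains signs $\tau_{v,s}(\omega)$ for $s\in[J]$. Put*
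$$\mu_b(\omega)=\mathbb E_{v,s}[\tau_{v,s}(\omega)\mid B(v,s)=b],\qquad \mathcal V=\mathbb E_{v,s}\|\tau_{v,s}-\mu_{B(v,s)}\|^2 .$$
*After adding one part $\Theta$, there is a $(j+1)$-functional $\mathrm{Agr}$ of height at most $6\Lambda^2\sqrt{JK}$ with the following two properties. We always have $\mathrm{Agr}\ge\mathcal V$. For a suitable choice of the labels of sets that meet $\Theta$, we have $\mathrm{Agr}\le\mathcal V+3/\Lambda^2$.*

*Proof.* Let $\Theta=\{\pm1\}^K\times[-\Lambda,\Lambda]$ with the uniform measure, and write its points as $(g,\theta)$. Let $\alpha\in\{\pm1\}$ be the label of $\{(g,\theta)\}\cup\omega$. With $B=B(v,s)$, define
$$\mathrm{Agr}=1+\Lambda^2+2\Lambda\,\mathbb E\Big[\alpha\cdot\Big(\theta-\frac{g_B\,\tau_{v,s}(\omega)}{\sqrt{p_B}}\Big)\Big].$$
The bound on the height is immediate.

Averaging over $(v,s)$ replaces the fraction by $a=\sum_bg_b\sqrt{p_b}\,\mu_b(\omega)$. We have $\alpha(\theta-a)\ge-|\theta-a|$, with equality for a suitable $\alpha$. Moreover,
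$$2\Lambda\,\mathbb E_\theta|\theta-a|=\Lambda^2+a^2-(|a|-\Lambda)_+^2 .$$
Thus the minimum of $\mathrm{Agr}$ over $\alpha$ is $1-\mathbb Ea^2+\mathbb E(|a|-\Lambda)_+^2$. Since $\tau^2=1$, we have $1-\mathbb Ea^2=1-\sum_bp_b\|\mu_b\|^2=\mathcal V$. Finally, $0\le\mathbb E(|a|-\Lambda)_+^2\le\mathbb Ea^4/\Lambda^2\le3/\Lambda^2$. □

Next we use two published results.

- *Assignment testers* [17, Section 9], building on [18]. There are absolute constants $w$ and $\kappa_0>0$ with the following property. Every Boolean circuit of size $s$ has a system of constraints, each on $w$ Boolean variables, in its inputs and $s(\log s)^{O(1)}$ auxiliary variables. Every accepted input extends to a satisfying assignment. An assignment whose input part is at relative distance $\delta$ from the accepted inputs violates at least a fraction $\kappa_0\delta$ of the constraints.
- *Codes* [23]. There are binary codes of constant rate and constant relative distance with encoding circuits of linear size. Prefixing the message makes them systematic.

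**Lemma B.2.** *There are absolute constants $w,\kappa,C_0>0$ such that the following holds for all large $d$. There is a map $\mathrm{Code}:\mathbb F_2^d\to\mathbb F_2^m$. For every nonzero $x\in\mathbb F_2^d$ and every $y\in\mathbb F_2$, there is a system $\Phi_{x,y}$ of constraints, each on $w$ variables. It has at most $d(\log d)^{C_0}$ variables, of which the first $m$ are called inputs. These satisfy:*

*(i) If $\langle x,\beta\rangle=y$, then $\mathrm{Code}(\beta)$ extends to an assignment satisfying $\Phi_{x,y}$.*

*(ii) Let $\xi^0,\xi^1$ be any assignments. Let $\delta_y$ be the fraction of $\Phi_{x,y}$ violated by $\xi^y$, and let $\delta$ be the fraction of inputs on which $\xi^0$ and $\xi^1$ differ. Then $\delta_0+\delta_1+\delta\ge\kappa$.*

*Proof.* Apply the assignment tester to the circuit of size $O(d)$ that accepts exactly the words $\mathrm{Code}(\beta)$ with $\langle x,\beta\rangle=y$. This gives (i). The accepted words for $y=0$ and $y=1$ form disjoint nonempty sets of codewords. By the triangle inequality, $\delta_0/\kappa_0+\delta+\delta_1/\kappa_0$ is at least the relative distance of the code. □

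A *$j$-reader* of length $L$ and group size $d$ consists of the following objects.

- There are $2j$ parts $Y_1,\dots,Y_j,\Theta_1,\dots,\Theta_j$. A predictor $h$ of arity $j$ on these parts has an *input* $\mathrm{in}(h):Y_1\times\dots\times Y_j\to\{\pm1\}$, which is one designated bit of its labels.
- There is an encoding $\mathrm{Enc}$ that maps each $\beta\in\mathbb F_2^L$ to a function $Y_1\times\dots\times Y_j\to\{\pm1\}$.
- The set $[L]$ is partitioned into groups of size $d$. A vector $x\in\mathbb F_2^L$ is *readable* if it is nonzero and supported in one group.
- For each readable $x$ and each $y\in\mathbb F_2$, there is a $j$-functional $F_{x,y}$.

**Lemma B.3.** *For every $j\ge0$ there is a $j$-reader of length $L_j$ such that*
$$K^{2^j}(\log K)^{-O_j(1)}\le KL_j\le K^{2^j}.$$
*Its group size is at least $\sqrt K$ if $j\ge1$. Its alphabet size and the constants $A_j,\kappa_j>0$ below depend only on $j$.*

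*(R1) $F_{x,y}\ge0$, and its height is at most $A_j\Lambda^2\sqrt K$.*

*(R2) If $\langle x,\beta\rangle=y$, then some $h$ has $\mathrm{in}(h)=\mathrm{Enc}(\beta)$ and $F_{x,y}(h)\le A_j/\Lambda^2$.*

*(R3) For all $h^0,h^1$, we have $F_{x,0}(h^0)+F_{x,1}(h^1)+\|\mathrm{in}(h^0)-\mathrm{in}(h^1)\|^2\ge\kappa_j$.*

We first record a consequence of (R3). Let $\mu$ be a bounded function of the seeded points of $Y_1\times\dots\times Y_j$. The two numbers $\inf_h\{F_{x,y}(h)+\|\mathrm{in}(h)-\mu\|^2\}$, for $y=0,1$, have sum at least $\kappa_j/2$. Hence there is a bit $D_x(\mu)$ such that
$$y\ne D_x(\mu)\quad\Longrightarrow\quad F_{x,y}(h)+\|\mathrm{in}(h)-\mu\|^2\ge\kappa_j/4\quad\text{for all }h. \tag{B.1}$$

*Proof of Lemma B.3.* For $j=0$ a predictor is a single sign. Take $L_0=1$, $\mathrm{Enc}(\beta)=(-1)^\beta$ and $F_{1,y}(h)=\mathbb I[\mathrm{in}(h)\ne(-1)^y]$. The left side of (R3) is then at least $1$.

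**Construction.** Suppose that we have a $j$-reader of length $L=L_j$. Its unit vectors $e_i$ are readable. Put $d=\lfloor KL/(\log KL)^{C_0}\rfloor$ and apply Lemma B.2. Index the variables of its systems by pairs $(b,i)\in[K]\times[L]$, called address and position, adding unused variables if necessary.

A new message $\beta$ is a $d\times L$ matrix, and its columns are the groups. Applying $\mathrm{Code}$ to each column gives an $m\times L$ matrix with rows $\beta^{(1)},\dots,\beta^{(m)}$. Let $Y_{j+1}=[m]\times[0,1]^2$ with the uniform measure, and write $u(v)$ for the first coordinate of $v\in Y_{j+1}$. The new encoding is
$$\mathrm{Enc}'(\beta)(\omega,v)=\mathrm{Enc}\big(\beta^{(u(v))}\big)(\omega).$$
Since $KL_{j+1}=d\cdot KL$, the bounds on the length and the group size follow by induction.

Fix $y$ and a nonzero $x$ supported in column $a$. Use the two real coordinates of $v$ to select a uniform constraint of $\Phi_{x,y}$ and a uniform address $b$. Let $J=w+2$ and give $v$ the following list of $J$ variables:

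1. the input variable numbered $u(v)$;
2. the $w$ variables of the selected constraint;
3. the dummy variable $(b,1)$.

Write the $s$-th variable of the list as $(B(v,s),i(v,s))$, and put $i(v,0)=a$. The dummy variable ensures that $p_b\ge1/(JK)$ for every address.

The labels of sets that contain $v$ specify bits $y_0(v),\dots,y_J(v)$ and predictors $h_{v,0},\dots,h_{v,J}$ of arity $j$ on the old parts. This needs arity $j+1$ and an alphabet whose size depends only on $j$. The new input is $\mathrm{in}'(h)(\omega,v)=\mathrm{in}(h_{v,0})(\omega)$. Define
$$F'_{x,y}(h)=\mathbb E_v\Big[\mathbb I[y_0\ne y_1]+\mathbb I[y_2,\dots,y_{w+1}\text{ violate the constraint}]+\sum_{s=0}^JF_{e_{i(v,s)},\,y_s}(h_{v,s})\Big]+\mathrm{Agr}.$$
Here $\mathrm{Agr}$ comes from Lemma B.1, with a new part $\Theta_{j+1}$ and with $\tau_{v,s}=\mathrm{in}(h_{v,s})$ for $s\in[J]$. This is a $(j+1)$-functional, and it satisfies (R1).

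**Proof of (R2).** Let $\xi$ be a satisfying assignment that extends the encoded column $a$. For $s\ge1$, let $y_s(v)$ be the value under $\xi$ of the $s$-th listed variable. Choose $h_{v,s}$ by the old (R2) for the message $\xi(B(v,s),\cdot)\in\mathbb F_2^L$. Let $y_0(v)=\beta^{(u(v))}_a$, which equals $y_1(v)$, and choose $h_{v,0}$ by the old (R2) for the message $\beta^{(u(v))}$.

Both indicators vanish. For $s\ge1$ the input of $h_{v,s}$ depends only on the address, so $\mathcal V=0$. Therefore $F'_{x,y}(h)\le((J+1)A_j+3)/\Lambda^2$ for suitable labels on the sets that meet $\Theta_{j+1}$.

**Proof of (R3).** Let $\Gamma$ denote the left side of the new (R3). For $y\in\{0,1\}$, let $\mu_b^y$ be the averages from Lemma B.1 for the predictor $h^y$. Define an assignment by $\xi^y(b,i)=D_{e_i}(\mu_b^y)$.

Apply (B.1) to each $h^y_{v,s}$ with $s\in[J]$, sum over $s$, and use $\mathrm{Agr}\ge\mathcal V$. This shows that, with probability at least $1-4J\Gamma/\kappa_j$ over $v$, all the bits $y_1(v),\dots,y_J(v)$ of $h^y$ agree with $\xi^y$.

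Put $C'=1+4J/\kappa_j$. The second indicator in $F'$ shows that $\delta_y\le C'\Gamma$. The first shows that the bit $y_0(v)$ of $h^y$ differs from input $u(v)$ of $\xi^y$ with probability at most $C'\Gamma$.

Whenever $h^0$ and $h^1$ have different bits $y_0(v)$, the old (R3) applies to $h^0_{v,0}$ and $h^1_{v,0}$ with the vector $e_a$. This therefore happens with probability at most $\Gamma/\kappa_j$. It follows that $\delta\le(2C'+1/\kappa_j)\Gamma$. Lemma B.2(ii) gives $\Gamma\ge\kappa/(4C'+1/\kappa_j)$, which we take as $\kappa_{j+1}$. □

*Proof of Theorem 2.* **The problem.** Take the $(k-1)$-reader, with length $L$, group size $d$ and constant $c=\kappa_{k-1}$. Choose $\Lambda$ so that $(A_{k-1}+3)/\Lambda^2\le c/64$. Choose a sufficiently large $K\le n^{1/2^{k-1}}(\log n)^{O_k(1)}$ with $KL\ge8n$.

Add a part $Q$ whose points are triples $v=(B,x,y)$, where $B\in[K]$, $x$ is readable and $y\in\mathbb F_2$. The pair $(B,x)$ is always uniform. We consider two kinds of laws for $y$.

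- Under the *null law*, $y$ is uniform and independent of $(B,x)$.
- Under the *planted law* of $\beta=(\beta_1,\dots,\beta_K)\in(\mathbb F_2^L)^K$, we have $y=\langle x,\beta_B\rangle$.

For a predictor $h$ of arity $k$, put $h_v(e)=h(\{v\}\cup e)$ and
$$F(h)=\mathbb E_vF_{x,y}(h_v)+\mathrm{Agr},$$
where Lemma B.1 is used with $J=1$, address $B$ and $\tau_v=\mathrm{in}(h_v)$. This is a $k$-functional on $2k$ parts. Its height is $O_k(\sqrt K)$, and its integrands do not depend on the law of $y$.

By (R2) and Lemma B.1, $\inf_hF(h)\le c/64$ under every planted law. By (B.1), under any conditional law of $y$ given $(B,x)$,
$$F(h)\ge\frac c4\Pr\{y\ne D_x(\mu_B)\}. \tag{B.2}$$
In particular, $\inf_hF(h)\ge c/8$ under the null law.

Let $\rho$ be the uniform mixture of the $2k$ parts. For each integrand $\psi_P$, consider $(2k)^{|P|}\psi_P$ times the indicator that its arguments lie in the correct parts. Average this over the ordered choices of $|P|$ distinct positions in $[r]$. Summing over $P$ gives a function $\ell_0$ with expectation $F(h)$ and with $|\ell_0|\le H$ for some $H=O_k(\sqrt K)$. Set $\ell=\frac12+\ell_0/(2H)$, so that
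$$R(h)=\frac12+\frac{F(h)}{2H}.$$
Surplus labels are treated as the label $1$. Let $\mathcal D$ consist of the null law and all planted laws.

**The sample.** Let $\mathcal E$ be the following event: for every address and every group, the sample contains at most $d/2$ points of $Q$ with that address and group, and their vectors $x$ are linearly independent.

Each such count has mean at most $nd/(KL)\le d/8$, so it exceeds $d/2$ with probability at most $(e/4)^{d/2}$. At most $d/2$ uniform nonzero vectors of $\mathbb F_2^d$ are dependent with probability at most $2^{1-d/2}$. Since $d\ge\sqrt K$ and $KL\le K^{2^{k-1}}$, a union bound gives $\zeta:=\Pr(\mathcal E^c)=o(1/H)$ as $K\to\infty$.

Draw $\beta$ uniformly. On $\mathcal E$, the observed bits $y$ are independent and uniform. Hence the null law of the sample and the mixture of its planted laws are within total variation distance $\zeta$.

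**Parts (b) and (c).** The null value of $R^*$ exceeds every planted value by at least $7c/(128H)$. An estimator gives a test between the two cases by thresholding at the midpoint, and the two error probabilities of any test sum to at least $1-\zeta$. This proves (b) with a bound of order $1/H$.

The null expectation of $R_S^*$ is at most its expectation under the mixture plus $\zeta$. That is at most the largest planted value of $R^*$ plus $\zeta$. This proves (c) for the null law, again with a bound of order $1/H$.

**Part (a).** Draw $\beta$ uniformly, and condition on the sample and on the output $h$ of the learner. Each term of $F$ contains at most one point of $Q$, so $F(h)$ is affine in the law of that point. The posterior mean of $F(h)$ is therefore its value under the posterior predictive law of $y$.

On $\mathcal E$, a fresh $x$ lies outside the span of the vectors observed at its address with probability at least $1/2$. In that case $y$ is uniform under the predictive law. By (B.2), the posterior mean of $F(h)$ is at least $c/16$.

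Since $F\ge0$ and $\zeta\le1/2$, we get $\mathbb EF(h)\ge c/32$. For some $\beta$, the expected excess risk is thus at least $c/(128H)$.

In all three parts the bound is of order $K^{-1/2}\ge n^{-1/2^k}(\log n)^{-O_k(1)}$. □

## C Proof of Theorem 4

Put $M=r^k$. By duplicating labels we may assume that $q=2^b$, where $b=\lceil\log_2q\rceil$. We lower the arity one step at a time, at the cost of longer labels.

Let $\ell$ have arity $j\in[k]$ and labels of $b$ bits. Fix *anchors* $\mathbf a=(a_1,\dots,a_T)$ with $a_t\in\mathcal Z^{r-j}$. We define a loss $\ell_{\mathbf a}$ of arity $j-1$ and order $r$.

The new label of a set $e'$ is a table of old labels $g(e';t,U)$. It is indexed by $t\in[T]$ and by the sets $U\subseteq[r-j]$ with $|e'|+|U|\le j$. It has at most $TMb$ bits.

For a $j$-set $e$ and an old label $\alpha$, let $c_t(e,\alpha)$ be the value of $\ell$ on $(z_e,a_t)$ under the following labeling. The set $e$ has label $\alpha$. Every other set of size at most $j$ is the union of some $e'\subsetneq e$ and a set $U$ of anchor positions, and it has label $g(e';t,U)$. Define distributions on old labels by
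$$p_t(e)(\alpha)\propto\exp\Big(-\sqrt{8b\log2/T}\,\sum_{s<t}c_s(e,\alpha)\Big).$$
The regret bound for exponential weights [24, Theorem 2.2] states that, for every $\alpha$,
$$\sum_{t=1}^T\big(\langle p_t(e),c_t(e,\cdot)\rangle-c_t(e,\alpha)\big)\le\sqrt{Tb}. \tag{C.1}$$
Finally, $\ell_{\mathbf a}$ is the expectation of $\ell$ when each $j$-set $e$ independently receives a label from $\frac1T\sum_tp_t(e)$ and each smaller set $e'$ receives $g(e';1,\emptyset)$.

**Lemma C.1.** *For every sample $S$, the anchors can be chosen from $S$ so that*
$$R_S^*(\ell_{\mathbf a})\le R_S^*(\ell)+M\sqrt{b/T}+2M^2/T+2Mr^2/n .$$

*Proof.* Let $\sigma$ minimize the training error for $\ell$. For a family $x$ of distributions indexed by the $j$-subsets of $[n]$, let $\Psi(x)$ be the expected training error when these sets are labeled independently from $x$ and smaller sets are labeled by $\sigma$. Put
$$x_t(e)=\Big(1-\frac tT\Big)\delta_{\sigma(e)}+\frac1T\sum_{s\le t}p_s(e).$$

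We fill in the tables round by round. In round $t$, draw a uniform tuple $I_t$ of $r-j$ distinct indices, and let $a_t$ be the corresponding examples. Independently draw a labeling $\sigma_t$ from $x_{t-1}$, equal to $\sigma$ on smaller sets. Set $g(e';t,U)=\sigma_t(e'\cup I_t(U))$. Note that $p_t$ depends only on earlier rounds.

Let $\varphi_t(e,\alpha)$ be the expected loss on a uniform $r$-set containing $e$, when $e$ has label $\alpha$ and the other labels follow $x_{t-1}$. Given the earlier rounds and the event $I_t\cap e=\emptyset$, the mean of $c_t(e,\alpha)$ is $\varphi_t(e,\alpha)$. That event fails with probability at most $r^2/n$.

Each $r$-set contains $\binom rj\le M$ sets of size $j$, and each $x_t(e)-x_{t-1}(e)$ has $\ell_1$ norm at most $2/T$. Taylor's formula along the segment from $x_{t-1}$ to $x_t$ gives
$$\Psi(x_t)-\Psi(x_{t-1})\le\frac1T\binom rj\,\mathbb E_e\big\langle p_t(e)-\delta_{\sigma(e)},\varphi_t(e,\cdot)\big\rangle+\frac{2M^2}{T^2},$$
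where $e$ is a uniform $j$-set.

Take expectations and replace $\varphi_t$ by $c_t$, which changes each inner product by at most $2r^2/n$. Sum over $t$ and apply (C.1). The lemma follows, because $\Psi(x_0)=R_S^*(\ell)$ and $\Psi(x_T)$ is the training error of the tables under $\ell_{\mathbf a}$. □

*Proof of Theorem 4.* The first two inequalities follow from Section 3. For the third, let $D$ be the largest integer with $(MD^2b)^{2^k}\le n$. If $D<M$, the claimed bound exceeds $1$ for a suitable $C_k'$. We therefore assume $D\ge M$.

**Reduction to arity zero.** Apply Lemma C.1 for $j=k,\dots,1$, with
$$b_k=b,\qquad T_j=D^2b_j,\qquad b_{j-1}=MD^2b_j^2 .$$
Each step increases the empirical optimum by at most $5M/D$. The numbers $y_j=MD^2b_j$ satisfy $y_{j-1}=y_j^2$, so $y_0\le n$. Consequently $b_0\le n/(MD^2)$, and the total number $N$ of anchor points satisfies $N\le r\sum_jT_j\le k\sqrt n\le n/2$.

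The learner chooses the anchor indices and the final label $g\in\{0,1\}^{b_0}$ that minimize the training error of the resulting loss of arity zero. This minimum is at most $R_S^*+5kM/D$.

**Generalization.** There are at most $n^N2^{b_0}$ choices. For each of them, discarding the $r$-sets that meet the anchors changes the training error by at most $rN/n$. Given the anchors, what remains is a $U$-statistic with values in $[0,1]$ on at least $n/2$ independent examples. By [25], it is sub-Gaussian with variance proxy $O(r/n)$. The expected maximum deviation between population and training error is therefore
$$O\Big(\frac{rN}{n}+\sqrt{\frac{r(b_0+N\log n)}{n}}\Big)=O(k/D).$$
Here we used $r\le M$, $\log n\le4n^{1/4}$, and $MD^2\le n^{1/4}$, which holds because $k\ge2$.

**The predictor.** Unwinding the reductions shows that the population error is the expected loss of the following random labeling. For $j=1,\dots,k$, each $j$-set $e$ draws a label from a distribution that is determined by its points and by the labels of its proper subsets. It uses an independent uniform variable $U_e$ to do so.

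These variables can be generated from the seeds. Let each seed specify a uniform name in $[n]$ and a table of independent uniform variables indexed by the subsets of $[n]$. Define $U_e$ as the sum modulo $1$, over the points of $e$, of their table entries at the set of names of $e$. If the $r$ names in a tuple are distinct, the variables $U_e$ are independent and uniform. We thus obtain a predictor at an additional cost of at most $r^2/n$.

The total error is $O(kM/D)$. Since $D\ge n^{1/2^{k+1}}/(2\sqrt{Mb})$, this is $O\big(k\,r^{3k/2}\sqrt{\log q}\;n^{-1/2^{k+1}}\big)$. □
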